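# The Average Reward of a Linear PSR Is a Subtraction-Free Function of the Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the average reward of finite state controllers in systems described by a linear predictive state representation (PSR). Grinberg & Precup (2013) proved that it is a rational function of the policy parameters, provided that every policy induces an ergodic process. We remove this assumption and strengthen the conclusion. Among the policies with a given support, the average reward is a weighted mean of finitely many constants, and the weights are monomials in the policy parameters with positive coefficients. One such formula covers all discount factors as well. It yields perturbation and smoothness bounds that hold uniformly over policies, however slowly they mix. For reactive policies the description is exact: every function of this form occurs, and linear PSRs have the same average reward functions as finite POMDPs. The proof extends the positivity in the Markov chain tree theorem to arbitrary bounded semigroups of matrices.

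## 1. Introduction

Control under partial observability is often approached by fixing a family of finite state controllers and searching over their parameters. The success of this search depends on the shape of the objective. In a finite partially observable Markov decision process (POMDP), a controller induces a finite Markov chain, and two classical facts describe its stationary distribution. The first is that it is a rational function of the transition probabilities (Schweitzer, 1968). The second is stronger. By the Markov chain tree theorem and its forest version, this function can be written with no negative coefficient (Freidlin & Wentzell, 1984; Chebotarev & Agaev, 2002). The second fact explains why small relative changes in the transition probabilities cause small relative changes in the stationary distribution, whatever the mixing time (O'Cinneide, 1993).

Linear PSRs (Littman et al., 2001; Singh et al., 2004) include systems that no finite POMDP can generate (Jaeger, 2000). Their stationary means exist (Faigle & Schönhuth, 2007; Grinberg & Precup, 2012), and Grinberg & Precup (2013) carried the first fact over to them. Their main result concerns an $n$-dimensional linear predictive state reward process (PRP) that is ergodic under every controller in a family with $k$ memory states. It states that the average reward is a rational function of degree $O(kn)$. The proofs of the second fact do not carry over, because PSR matrices have entries of both signs.

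Later work refined the rational description in particular models. For finite POMDPs with memoryless policies, Müller & Montúfar (2022) bounded the degree in terms of the observation mechanism, and Anderson & Montúfar (2026) described the set of value functions. Lee & Ryu (2026) developed policy gradients for multichain MDPs. For quantum automata driven by a biased coin, Aaronson & Drucker (2011) proved that the limiting acceptance probability is rational in the bias, and Kindler & O'Donnell (2017) proved continuity of its time-averaged version on $(0,1)$. With several parameters, rationality and continuity do not imply a formula with nonnegative coefficients (Paes Leme & Schneider, 2026).

In Section 4 we prove that such a formula exists for every linear PRP and every controller size, without ergodicity. The known degree bounds remain valid in this generality. The formula gives uniform perturbation and smoothness bounds, and for reactive policies it characterizes the possible average reward functions exactly.

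The main tool is developed in Section 3. It is a subtraction-free formula for the resolvent of a mixture of matrices, assuming only that their products are bounded. Complete proofs are in the appendix.

## 2. Background and notation

The action set $\mathcal A$ and the observation set $\mathcal O$ are finite. Rewards are bounded, and we rescale them to lie in $[0,1]$.

A controller has memory states $1,\dots,k$ and a fixed initial state $z_0$. At step $t\ge1$ it draws $a_t\sim\pi(\cdot|z_{t-1})$, receives an observation $o_t$ and a reward $R_t$, and draws $z_t\sim\tau(\cdot|z_{t-1},a_t,o_t)$. Its *direct parametrization* $\theta$ lists all these probabilities. Each distribution $\pi(\cdot|z)$ or $\tau(\cdot|z,a,o)$ is a *row* of $\theta$.

The *support* of $\theta$ is the set of its positive coordinates. The policies with support $S$ form a *face* $\Theta_S$, which we regard as a convex subset of $(0,\infty)^S$. There are finitely many faces, and they partition the policy space. For $\alpha\in\mathbb N^S$ we write $\theta^\alpha=\prod_{e\in S}\theta_e^{\alpha_e}$.

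For $0<\gamma<1$, let

$$J_\gamma(\theta)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\mathbb E_\theta R_t .$$

The expected and the pathwise average rewards are

$$J_1(\theta)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E_\theta R_t,\qquad G=\lim_{T\to\infty}\frac1T\sum_{t=1}^TR_t .$$

The process induced by $\theta$ is *ergodic* if every shift-invariant event has probability 0 or 1.

### 2.1. Predictive state representations

A *history* or *test* is a finite sequence of action-observation pairs. An $n$-dimensional linear PSR has core tests $q_1,\dots,q_n$. Its state $\mathbf p(h)\in[0,1]^n$ after a possible history $h$ lists the probabilities of the observations in each $q_i$, given that the actions in $q_i$ are taken. The prediction of every test is linear in $\mathbf p(h)$. In particular, there are matrices $\mathbf M_{ao}$ and a vector $\mathbf m_*$ with

$$\mathbf M_{ao}^\top\mathbf p(h)=\Pr(o|h,a)\,\mathbf p(hao),\qquad \mathbf m_*^\top\mathbf p(h)=1. \tag{1}$$

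The right side of the first identity is zero when $\Pr(o|h,a)=0$. The action-observation process of every finite POMDP has a linear PSR (Littman et al., 2001).

### 2.2. Subtraction-free functions

Let $\Omega$ be a nonempty set of vectors with positive coordinates. A function on $\Omega$ is *subtraction-free* if it equals a ratio of two nonzero polynomials with nonnegative coefficients. Sums, products and quotients of such functions are subtraction-free.

We use the theorem of Pólya (1928). If a homogeneous polynomial $f$ is strictly positive on the closed probability simplex $\Delta\subset\mathbb R^d$, then $(v_1+\dots+v_d)^mf(v)$ has nonnegative coefficients for large $m$. Any polynomial can be made homogeneous without changing its values on $\Delta$, so we obtain:

**(P)** If $u_1,\dots,u_d$ are subtraction-free and sum to 1, and the polynomial $f$ is strictly positive on $\Delta$, then $f(u_1,\dots,u_d)$ is subtraction-free.

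## 3. Stationary states of a PSR

We begin with a statement about matrices. A *convex monoid* on a finite-dimensional real vector space $V$ is a compact convex set $\mathcal C$ of linear maps of $V$ that contains $I$ and is closed under products. Every bounded matrix semigroup lies in one.

Each $A\in\mathcal C$ has bounded powers. Hence its eigenvalues lie in the closed unit disc, and those of modulus 1 are semisimple. The limit $A^\infty=\lim_T\frac1T\sum_{t<T}A^t$ exists and belongs to $\mathcal C$. It is the projection onto $\ker(I-A)$ along the range of $I-A$. For $s>0$, put

$$\Phi_s(A)=s(sI+I-A)^{-1}=(1-\gamma)\sum_{t\ge0}\gamma^tA^t,\qquad \gamma=\frac1{1+s}.$$

Then $\Phi_s(A)\to A^\infty$ as $s\to0$.

A *$\mathcal C$-mixture* on $\Omega$ is a function $F=\sum_{i=1}^du_iB_i$, where the $B_i\in\mathcal C$ are constant and the $u_i$ are subtraction-free with sum 1. Products of mixtures are mixtures. So are finite convex combinations of mixtures with subtraction-free weights.

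**Lemma 1.** *Let $\mathcal C$ be a convex monoid on a space of dimension $N\ge1$.*

1. *If $F$ is a $\mathcal C$-mixture and $s>0$ is a constant, then $\Phi_s(F)$ is a $\mathcal C$-mixture.*
2. *For every $A\in\mathcal C$ and all sufficiently small $\varepsilon>0$, there is $A'\in\mathcal C$ such that*
$$\left(\frac{I+A}2\right)^N=\varepsilon A^\infty+(1-\varepsilon)A'.$$

The first part concerns a fixed horizon, and the number of terms in its proof grows as $s\to0$. The next theorem gives a single formula for all horizons.

**Theorem 2.** *Let $\mathcal C$ be a convex monoid. If $F$ is a $\mathcal C$-mixture on $\Omega$ and $s$ is any subtraction-free function on $\Omega$, then $\Phi_s(F)$ is a $\mathcal C$-mixture.*

The proof views $F^t$ as the mean of a random product of matrices. By the second part of Lemma 1, we can arrange for projections of rank less than $N$ to occur in this product at a rate bounded away from zero. The stretches between projections are short, so the first part handles them. Observed only at the occurrences of one projection, the product acts on a smaller space, and induction applies. The analogous devices for Markov chains are splitting (Nummelin, 1978) and state elimination (Grassmann et al., 1985).

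We now fix a linear PSR and a face $\Theta_S$. Let $h_t$ be the history after $t$ steps. The *joint state* is

$$X_t=\mathbf e_{z_t}\otimes\mathbf p(h_t)\in\mathbb R^k\otimes\mathbb R^n,$$

with initial value $x_0$. The set $\mathcal X$ of joint states that occur with positive probability depends only on $S$. Let $\mathcal K$ be its closed convex hull and $V$ its span. The *evolution operator* on $V$ is given by

$$E_\theta(\mathbf e_z\otimes\mathbf p)=\sum_{a,o,z'}\pi(a|z)\,\tau(z'|z,a,o)\;\mathbf e_{z'}\otimes\mathbf M_{ao}^\top\mathbf p . \tag{2}$$

By (1), it maps the current joint state to the conditional mean of the next one. The stationary joint state is $E_\theta^\infty x_0$.

**Theorem 3.** *There are finitely many constants $c_i>0$, exponents $j_i\in\mathbb N$ and $\alpha_i\in\mathbb N^S$ with $\min_ij_i=0$, and linear maps $B_i$ of $V$ with $B_i\mathcal K\subseteq\mathcal K$, such that*

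$$\Phi_s(E_\theta)=\frac{\sum_ic_i\,s^{j_i}\theta^{\alpha_i}B_i}{\sum_ic_i\,s^{j_i}\theta^{\alpha_i}}\qquad\text{for all }\theta\in\Theta_S,\ s>0. \tag{3}$$

*At $s=0$, with $0^0=1$, the right side equals $E_\theta^\infty$. The number $\nu=\dim\ker(I-E_\theta)$ is constant on $\Theta_S$, and $1\le\nu\le kn$.*

Thus the stationary states of all policies in a face lie in one polytope contained in $\mathcal K$, even if $\mathcal K$ has a curved boundary. Uniqueness of the stationary state depends only on the support of the policy.

Quantum channels also form a convex monoid. Theorem 2 therefore gives a formula of type (3) for any finite mixture of channels, which implies the continuity theorem of Kindler & O'Donnell (2017).

## 4. The average reward of a linear PRP

We use the reward model of Grinberg & Precup (2013).

**Definition 1.** A *linear PRP* is a reward process whose action-observation component has a linear PSR, and for which there are vectors $\mathbf r_a$ with

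$$\mathbb E[R_t\mid h_t,R_1,\dots,R_{t-1}]=\mathbf r_{a_t}^\top\mathbf p(h_t).$$

Call a function on $\Theta_S$ a *monomial average* if it has the form

$$f(\theta)=\frac{\sum_ic_i\,\theta^{\alpha_i}g_i}{\sum_ic_i\,\theta^{\alpha_i}},\qquad c_i>0,\quad g_i\in[0,1],$$

with finitely many terms. Equivalently, each of $f$ and $1-f$ is subtraction-free or identically zero. The following is our main result.

**Theorem 4.** *Consider any $n$-dimensional linear PRP, controllers with $k$ memory states, and any face $\Theta_S$.*

1. *The average reward $J_1$ is a monomial average on $\Theta_S$. More generally, there are finitely many $c_i>0$, $g_i\in[0,1]$, $j_i\in\mathbb N$ and $\alpha_i\in\mathbb N^S$, with $\min_ij_i=0$, such that for all $\theta\in\Theta_S$ and $\gamma\in(0,1]$,*
$$J_\gamma(\theta)=\frac{\sum_ic_i\,s^{j_i}\theta^{\alpha_i}g_i}{\sum_ic_i\,s^{j_i}\theta^{\alpha_i}},\qquad s=\frac{1-\gamma}\gamma . \tag{4}$$
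*The terms can be chosen so that the degree of $\theta^{\alpha_i}$ in each row does not depend on $i$.*

2. *The limit $G$ exists almost surely and has mean $J_1(\theta)$. If the process is ergodic, or if $\nu=1$, then $G=J_1(\theta)$ almost surely.*

3. *Suppose that $\pi(a|z)>0$ on $\Theta_S$ for all $a$ and $z$. Then there are monomial averages $w_1,\dots,w_\nu$ and $G_1,\dots,G_\nu$ such that the law of $G$ under each $\theta\in\Theta_S$ is $\sum_{l=1}^\nu w_l(\theta)\,\delta_{G_l(\theta)}$.*

The division into faces is necessary. Suppose that one action leads to an absorbing state with reward 1, while the other stays in the initial state with reward 0. Then $J_1=1$ if the first action has positive probability, and $J_1=0$ otherwise.

Formula (4) need not be in lowest terms. To bound the degree of the function itself, let $n_z\le n$ be the dimension of the span of the predictive states that occur together with memory state $z$.

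**Corollary 5.** *For each $\gamma\in(0,1]$, we have $J_\gamma=P/Q$ on $\Theta_S$, where $P$ and $Q$ are polynomials and $Q>0$ throughout $\Theta_S$. For every $z$, both have degree at most $n_z$ in the variables $\pi(\cdot|z)$, and degree at most $n_z$ in the variables $\tau(\cdot|z,\cdot,\cdot)$. Their total degree is at most $2kn$.*

This gives the $O(kn)$ bound of Grinberg & Precup (2013) without ergodicity. It also extends the bound of Müller & Montúfar (2022). Indeed, when the memory of a POMDP controller is the last observation $o$, the number $n_o$ is at most the number of hidden states compatible with $o$.

The next corollary uses the signs of the coefficients and cannot be deduced from rationality (see Section 4.2). Let $D$ be the common total degree of the monomials $\theta^{\alpha_i}$ in (4). It depends on the system and the face, but not on $\theta$ or $\gamma$.

**Corollary 6.** *For every $\gamma\in(0,1]$ the following hold.*

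1. *If $\theta,\theta'\in\Theta_S$ and $\delta=\max_{e\in S}|\log(\theta'_e/\theta_e)|$, then*
$$J_\gamma(\theta')\le e^{2D\delta}J_\gamma(\theta),\qquad |J_\gamma(\theta')-J_\gamma(\theta)|\le D\delta/2 .$$
2. *If the rows of $\theta$ are parametrized by softmax, with logits in $\mathbb R^S$, then the Hessian of $J_\gamma$ with respect to the logits has operator norm at most $D^2$ everywhere.*

By the standard estimate for smooth functions, $T$ steps of exact gradient ascent on the logits, with step size $D^{-2}$, visit a point whose squared gradient norm is at most $2D^2/T$. This remains true if the iterates approach policies that do not mix.

### 4.1. Which functions are average rewards

A *reactive* policy draws $a_t\sim\pi(\cdot|o_{t-1})$, where $o_0$ is a fixed observation. These policies form a union of faces of the controllers whose memory is the last observation. For them, Theorem 4 has a converse.

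**Theorem 7.** *Let $|\mathcal O|\ge2$, and let $f$ be a function on the set of all reactive policies. The following are equivalent.*

1. *$f$ is the average reward $J_1$ of a linear PRP on $(\mathcal A,\mathcal O)$ with rewards in $[0,1]$.*
2. *$f$ is the average reward $J_1$ of a finite POMDP on $(\mathcal A,\mathcal O)$ with rewards in $[0,1]$.*
3. *The restriction of $f$ to every face is a monomial average.*

Linear PSRs generate more processes than finite POMDPs, but they give no new average reward functions of a reactive policy. The construction of a POMDP from condition 3 adapts the block simulation of Mossel & Peres (2005). The new implication is from condition 1 to condition 3.

### 4.2. Examples

**A clock.** This example combines the probability clock of Jaeger (2000) with the coin-driven rotation of Aaronson & Drucker (2011). Fix an acute angle $\varphi$. The state is a complex number $\zeta$ of modulus 1, initially 1. Actions $a$ and $b$ multiply it by $e^{\mathrm i\varphi}$ and $e^{-\mathrm i\varphi}$ and emit observation 0. Action $c$ emits 1 with probability $(1+\operatorname{Im}\zeta)/2$, emits 0 otherwise, and resets $\zeta$ to 1. The reward is $(1+\operatorname{Im}\zeta)/2$, evaluated after the step. This is a 3-dimensional linear PRP with core tests $a0$, $c1$ and $a0c1$.

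Suppose that $\varphi$ is an irrational fraction of a full turn. After $t$ uses of $a$, action $c$ emits 1 with probability $(1+\sin t\varphi)/2$. No finite POMDP produces these probabilities, because the unimodular eigenvalues of a stochastic matrix are roots of unity. By Theorem 7, some finite POMDP nevertheless has the same average reward under every reactive policy.

The clock also shows that $D$ cannot be bounded in terms of $n$, $k$ and the alphabet sizes. Play $a,b,c$ independently with positive probabilities $x,y,u$. The stationary mean $m$ of $\zeta$ satisfies $m=(xe^{\mathrm i\varphi}+ye^{-\mathrm i\varphi})m+u$, so

$$J_1=\frac12+\frac{u(x-y)\sin\varphi}{2\left[(1-(1-u)\cos\varphi)^2+(x-y)^2\sin^2\varphi\right]} .$$

Take $u=1-\cos\varphi$ and $x,y=\frac12(1\pm t)\cos\varphi$. The derivative of $J_1$ at $t=0$ is $\cot\varphi/(2+2\cos\varphi)$. Corollary 6 forces $D\ge\frac12\cot\varphi$, which is unbounded as $\varphi\to0$, although $J_1$ has degree 2.

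**A rational function that never occurs.** For the same policies, consider

$$f(x,y,u)=\frac{u^5}{(x-y)^2+u^4},$$

with $f=0$ when $u=0$. It is rational and analytic on every face, and it is continuous on the closed simplex because $0\le f\le u$. For small $u$, compare the policies with $x-y=0$ and $x-y=u^2$. They satisfy $\delta=O(u^2)$, while the values of $f$ differ by $u/2$. By Corollary 6, $f$ is not the average reward of any linear PRP, whatever its dimension or reward range. Paes Leme & Schneider (2026) used a similar boundary degeneracy to exclude a function for finite automata.

## 5. Conclusion and future work

On every face of the policy space, the average reward of a linear PRP is a monomial average, and no ergodicity is needed. This gives uniform perturbation and smoothness bounds, and it determines exactly which functions of a reactive policy can be average rewards.

Two questions remain open. The clock shows that $D$ depends on the numerical entries of the PSR, and a useful bound in terms of those entries would make Corollary 6 quantitative. We also do not know whether linear PRPs and finite POMDPs have the same average reward functions on the whole set of controllers with $k$ memory states.

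## References

Aaronson, S. and Drucker, A. Advice coins for classical and quantum computation. In *ICALP*, 2011. arXiv:1101.5355.

Anderson, R.A. and Montúfar, G. The value function semi-algebraic set in partially observable Markov decision processes. In *ICML*, 2026. arXiv:2606.03048.

Chebotarev, P. and Agaev, R. Forest matrices around the Laplacian matrix. *Linear Algebra and its Applications*, 356:253–274, 2002.

Faigle, U. and Schönhuth, A. Asymptotic mean stationarity of sources with finite evolution dimension. *IEEE Transactions on Information Theory*, 53(7):2342–2348, 2007.

Freidlin, M.I. and Wentzell, A.D. *Random Perturbations of Dynamical Systems*. Springer, 1984.

Grassmann, W.K., Taksar, M.I., and Heyman, D.P. Regenerative analysis and steady state distributions for Markov chains. *Operations Research*, 33(5):1107–1116, 1985.

Grinberg, Y. and Precup, D. On average reward policy evaluation in infinite-state partially observable systems. In *AISTATS*, 2012.

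Grinberg, Y. and Precup, D. Average reward optimization objective in partially observable domains. In *ICML*, 2013.

Jaeger, H. Observable operator models for discrete stochastic time series. *Neural Computation*, 12(6):1371–1398, 2000.

Kindler, G. and O'Donnell, R. Quantum automata cannot detect biased coins, even in the limit. In *ICALP*, 2017. arXiv:1610.03543.

Lee, J. and Ryu, E.K. Policy gradient algorithms in average-reward multichain MDPs. arXiv:2602.18003, 2026.

Littman, M.L., Sutton, R.S., and Singh, S. Predictive representations of state. In *NIPS*, 2001.

Mossel, E. and Peres, Y. New coins from old: computing with unknown bias. *Combinatorica*, 25(6):707–724, 2005.

Müller, J. and Montúfar, G. The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. In *ICLR*, 2022. arXiv:2110.07409.

Nummelin, E. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43:309–318, 1978.

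O'Cinneide, C.A. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65:109–120, 1993.

Paes Leme, R. and Schneider, J. Note on finite-automata Bernoulli factories for rational functions. arXiv:2606.29595, 2026.

Pólya, G. Über positive Darstellung von Polynomen. *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich*, 73:141–145, 1928.

Schönhuth, A. and Jaeger, H. Characterization of ergodic hidden Markov sources. *IEEE Transactions on Information Theory*, 55(5):2107–2118, 2009.

Schweitzer, P.J. Perturbation theory and finite Markov chains. *Journal of Applied Probability*, 5:401–413, 1968.

Singh, S., James, M.R., and Rudary, M.R. Predictive state representations: a new theory for modeling dynamical systems. In *UAI*, 2004.

## Appendix: Proofs

### A. Proof of Lemma 1

**Part 1.** Write $F=\sum_{i=1}^du_iB_i$ and $\gamma=1/(1+s)$. For $v$ in the closed simplex $\Delta$, put

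$$F_v=\sum_iv_iB_i\in\mathcal C,\qquad \chi_v(\zeta)=(\zeta-1)\det(\zeta I-F_v).$$

Let $K_v$ be the matrix of multiplication by $\zeta$ modulo $\chi_v$, in the basis $1,\zeta,\dots,\zeta^N$. Its entries are polynomials in $v$. Its eigenvalues are the roots of $\chi_v$, so they lie in the closed unit disc. In particular, $\det(I-\gamma K_v)>0$ on $\Delta$.

Let $\mathbf e_0$ be the coordinate vector of the polynomial 1. For an integer $m>N$, define

$$\beta(v)=\sum_{t\ge m}\gamma^tK_v^t\mathbf e_0=(\gamma K_v)^m(I-\gamma K_v)^{-1}\mathbf e_0 .$$

The vector $K_v^t\mathbf e_0$ lists the coefficients of $\zeta^t$ modulo $\chi_v$. We have $\chi_v(F_v)=0$ by the Cayley–Hamilton theorem, and $\chi_v(1)=0$. Therefore

$$\sum_{t\ge m}\gamma^tF_v^t=\sum_{j=0}^N\beta_j(v)F_v^j,\qquad \sum_{t\ge m}\gamma^t=\sum_{j=0}^N\beta_j(v). \tag{5}$$

Fix $\varrho\in(1,1/\gamma)$. By compactness, $(\zeta I-K_v)^{-1}$ is bounded for $|\zeta|=\varrho$ and $v\in\Delta$. Cauchy's formula gives $\|K_v^t\|\le C\varrho^t$, with $C$ independent of $v$ and $t$. We can therefore choose $m$ so that $|\beta_j(v)|<\gamma^j$ for all $j\le N$ and $v\in\Delta$.

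For $t<m$, set $b_t(v)=\gamma^t+\beta_t(v)$, where $\beta_t=0$ for $t>N$. Each $b_t$ is strictly positive on $\Delta$ and is a polynomial divided by $\det(I-\gamma K_v)$. Applying (P) to the numerator and the denominator shows that $b_t(u)$ is subtraction-free. By (5),

$$\Phi_s(F)=\sum_{t<m}(1-\gamma)\,b_t(u)\,F^t,$$

and the weights sum to 1. Each $F^t$ is a mixture, so $\Phi_s(F)$ is one too.

**Part 2.** The factor $\zeta-1$ occurs at most once in the minimal polynomial of $A$. Remove it if it is present, and scale the result to a polynomial $g$ with $g(1)=1$. Then $\deg g\le N$. The map $g(A)$ is the identity on $\ker(I-A)$ and vanishes on the range of $I-A$, so $g(A)=A^\infty$.

All $N+1$ coefficients of $((1+\zeta)/2)^N$ are positive. For small $\varepsilon\in(0,1)$, the polynomial

$$\frac{((1+\zeta)/2)^N-\varepsilon g(\zeta)}{1-\varepsilon}$$

thus has nonnegative coefficients with sum 1. Its value at $A$ is the required $A'\in\mathcal C$. ∎

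### B. Proof of Theorem 2

We use induction on $N=\dim V$, for all convex monoids simultaneously. The case $N=0$ is trivial, so let $N\ge1$.

Call $L$ a *generator* if it is a finite sum $\sum_lx_l(I-B_l)$, with $x_l$ subtraction-free and $B_l\in\mathcal C$. At each point of $\Omega$, $L$ is a nonnegative multiple of $I-B$ for some $B\in\mathcal C$. Hence

$$\Psi(\eta,L)=\eta(\eta I+L)^{-1}$$

is defined for every $\eta>0$.

**Step 1: adding one projection.** Let $P\in\mathcal C$ satisfy $P^2=P\ne I$. Let $L$ be a generator, and let $\eta$ and $y$ be subtraction-free. We claim that

$$\Psi(\eta+y,L)\text{ is a mixture}\ \Longrightarrow\ \Psi\big(\eta,\,L+y(I-P)\big)\text{ is a mixture}. \tag{6}$$

Put $W=\Psi(\eta+y,L)$ and $\lambda=y/(\eta+y)$. Both $\lambda$ and $1-\lambda$ are subtraction-free. We have

$$\eta I+L+y(I-P)=(\eta+y)\,W^{-1}(I-\lambda WP).$$

Since $WP$ takes values in $\mathcal C$, the Neumann series converges, and

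$$\Psi\big(\eta,L+y(I-P)\big)=(1-\lambda)\sum_{j\ge0}\lambda^j(WP)^jW=(1-\lambda)W+\lambda\,WUW, \tag{7}$$

where

$$U=(1-\lambda)\sum_{j\ge0}\lambda^j(PWP)^jP .$$

The set $\mathcal C'=\{PBP:B\in\mathcal C\}$ is contained in $\mathcal C$. Restriction to the range of $P$ identifies it with a convex monoid whose identity is $P$, on a space of dimension less than $N$. The function $PWP$ is a $\mathcal C'$-mixture, and $U$ is $\Phi_{\eta/y}(PWP)$ computed in this monoid. By induction, $U$ is a $\mathcal C'$-mixture, and hence a $\mathcal C$-mixture. Now (7) proves (6).

**Step 2: making projections appear.** Write $F=\sum_iu_iA_i$. If every $A_i$ equals $I$, then $\Phi_s(F)=I$. Otherwise, number the terms so that $A_1,\dots,A_d$ are those different from $I$, and put

$$\bar u=\sum_{i\le d}u_i,\qquad w_i=\frac{u_i}{\bar u},\qquad H=\sum_{i\le d}w_i\frac{I+A_i}2,\qquad \gamma=\frac{2\bar u}{2\bar u+s}.$$

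Then $I-F=2\bar u(I-H)$, so $\Phi_s(F)=(1-\gamma)\sum_t\gamma^tH^t$. Grouping the exponents by their residues modulo $N$ gives

$$\Phi_s(F)=\frac{\sum_{j<N}\gamma^jH^j}{\sum_{j<N}\gamma^j}\;\Phi_{s'}(H^N),\qquad s'=\gamma^{-N}(1-\gamma)\sum_{j<N}\gamma^j .$$

The functions $\gamma$, $1-\gamma$ and $s'$ are subtraction-free, and the first factor is a mixture. It remains to treat $\Phi_{s'}(H^N)$.

Expand $H^N$ as a sum of $d^N$ products. Apply Lemma 1(2), with a common $\varepsilon\in(0,1)$, to the $d$ products that repeat a single index. This gives

$$H^N=\sum_{i\le d}y_iP_i+\sum_lx_lB_l,\qquad y_i=\varepsilon w_i^N,\quad P_i=A_i^\infty .$$

Here $B_l\in\mathcal C$, and all the weights are subtraction-free and sum to 1. Since $A_i\ne I$, we have $P_i\ne I$. Put $\bar y=\sum_iy_i$ and $L_0=\sum_lx_l(I-B_l)$. Then

$$I-H^N=L_0+\sum_{i\le d}y_i(I-P_i).$$

**Step 3: the stretches between projections.** On the closed simplex, $\sum_iv_i^N\ge d^{1-N}$. Choose a constant $\kappa>d^{N-1}/\varepsilon$. By (P), $\kappa\bar y-1$ is subtraction-free. Put $\eta_0=s'+\bar y$. Since $\sum_lx_l=1-\bar y$, the function

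$$\kappa\eta_0-\sum_lx_l=\kappa s'+(\kappa\bar y-1)+\bar y$$

is subtraction-free as well. Consequently

$$H'=\frac1{\kappa\eta_0}\Big[\sum_lx_lB_l+\Big(\kappa\eta_0-\sum_lx_l\Big)I\Big]$$

is a mixture, and $L_0=\kappa\eta_0(I-H')$. It follows that $\Psi(\eta_0,L_0)=\Phi_{1/\kappa}(H')$. This is a mixture by Lemma 1(1), because $\kappa$ is constant.

Now apply (6) to $P_1,\dots,P_d$ in turn. For each $j=0,\dots,d$, the function

$$\Psi\Big(s'+\sum_{i>j}y_i,\ \ L_0+\sum_{i\le j}y_i(I-P_i)\Big)$$

is a mixture. For $j=d$ it equals $\Phi_{s'}(H^N)$. ∎

### C. Proof of Theorem 3

Let $\mathcal C$ be the set of linear maps $B$ of $V$ with $B\mathcal K\subseteq\mathcal K$. It is closed and convex, contains $I$, and is closed under products. It is bounded because $\mathcal K$ is bounded and contains a basis of $V$. Hence it is a convex monoid.

Let $\sigma$ range over the deterministic controllers whose support is contained in $S$. Each $\sigma$ selects one coordinate in every row. Write $\theta^\sigma$ for the product of the selected coordinates of $\theta$. This is the probability of obtaining $\sigma$ when the rows are sampled independently. The two parameters in each term of (2) come from different rows, so

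$$E_\theta=\sum_\sigma\theta^\sigma E_\sigma,\qquad\sum_\sigma\theta^\sigma=1. \tag{8}$$

By (1), $E_\sigma$ maps each $x\in\mathcal X$ to a convex combination of its successors under $\sigma$. These successors belong to $\mathcal X$. Thus $E_\sigma\in\mathcal C$, and $E_\theta$ is a mixture.

Apply Theorem 2 on $\Omega=\Theta_S\times(0,\infty)$, with $s$ the last coordinate. Put the resulting weights over a common denominator. Since they sum to 1, this denominator can be replaced by the sum of the numerators. Expanding the numerators into monomials and cancelling the lowest power of $s$ gives (3). Letting $s\to0$ gives the formula for $E_\theta^\infty$.

That formula is continuous on the connected set $\Theta_S$. Hence the integer $\nu=\operatorname{tr}E_\theta^\infty$ is constant there, and it is at most $\dim V\le kn$. Finally, the functional $\mathbf e_z\otimes\mathbf p\mapsto\mathbf m_*^\top\mathbf p$ equals 1 on $\mathcal K$. So $E_\theta^\infty x_0\in\mathcal K$ is a nonzero fixed vector, and $\nu\ge1$. ∎

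### D. Proof of Theorem 4

Write $\Pi_\theta=E_\theta^\infty$, and define a linear functional on $V$ by

$$r_\theta(\mathbf e_z\otimes\mathbf p)=\sum_{a,o}\pi(a|z)\,\mathbf r_a^\top\mathbf M_{ao}^\top\mathbf p .$$

**Part 1.** By (1) and Definition 1, $\mathbb E_\theta R_t=r_\theta(E_\theta^{t-1}x_0)$. Therefore

$$J_\gamma(\theta)=r_\theta\big(\Phi_s(E_\theta)x_0\big)\quad(\gamma<1),\qquad J_1(\theta)=r_\theta(\Pi_\theta x_0). \tag{9}$$

As in (8), $r_\theta=\sum_\sigma\theta^\sigma r_\sigma$. On $\mathcal X$, each $r_\sigma$ is an expected reward, so $r_\sigma(\mathcal K)\subseteq[0,1]$. Substituting (3) into (9) gives

$$J_\gamma(\theta)=\frac{\sum_{i,\sigma}c_i\,s^{j_i}\theta^{\alpha_i}\theta^\sigma\;r_\sigma(B_ix_0)}{\sum_{i,\sigma}c_i\,s^{j_i}\theta^{\alpha_i}\theta^\sigma}, \tag{10}$$

which has the form (4). To equalize the degrees in a row, multiply each term, in both the numerator and the denominator, by a suitable power of the sum of that row. This sum equals 1. Then expand.

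**Part 2.** We use the strong law for bounded martingale differences in the following form.

**(M)** Let $(\mathcal F_t)$ be a filtration and $\ell\ge1$ an integer. If the $U_t$ are uniformly bounded and $U_t$ is $\mathcal F_{t+\ell}$-measurable, then $\frac1T\sum_{t<T}(U_t-\mathbb E[U_t|\mathcal F_t])\to0$ almost surely.

The case of general $\ell$ follows from $\ell=1$ by treating each residue class modulo $\ell$ separately.

Fix $\theta$. Let $\mathcal F_t$ be generated by the actions, observations and memory states up to step $t$. Then $\mathbb E[X_{t+1}|\mathcal F_t]=E_\theta X_t$, so $\Pi_\theta X_t$ is a bounded martingale. It converges almost surely to a random vector $Y\in\Pi_\theta\mathcal K$, and

$$\mathbb E[Y|\mathcal F_t]=\Pi_\theta X_t . \tag{11}$$

Let $\bar X_T=\frac1T\sum_{t<T}X_t$. Applying (M) to $U_t=X_{t+1}$ gives $(I-E_\theta)\bar X_T\to0$. Since $I-E_\theta$ is invertible on $\ker\Pi_\theta$, we get $(I-\Pi_\theta)\bar X_T\to0$. Hence $\bar X_T\to Y$ almost surely.

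Next, (M) for the filtration in Definition 1 shows that the averages of $R_t-\mathbf r_{a_t}^\top\mathbf p(h_t)$ tend to zero. For the filtration $(\mathcal F_t)$, it shows the same for $\mathbf r_{a_t}^\top\mathbf p(h_t)-r_\theta(X_{t-1})$. Therefore

$$G=r_\theta(Y)\quad\text{almost surely}. \tag{12}$$

By (9) and (11), its mean is $J_1(\theta)$. If the process is ergodic, the shift-invariant variable $G$ is almost surely constant. If $\nu=1$, the normalization in (1) makes $\Pi_\theta\mathcal K$ a single point, and $G$ is again constant.

**Part 3.** We first show, for fixed $\theta$, that $\Pi_\theta\mathcal K$ is a simplex with $\nu$ vertices and that these vertices are the values of $Y$. For uncontrolled sources, the related criterion that ergodicity corresponds to a one-dimensional fixed space is due to Schönhuth & Jaeger (2009).

For $x\in\mathcal X$, let $\mathbb P_x$ be the law of the path $\omega=(z_0,a_1,o_1,z_1,\dots)$ started from joint state $x$. By (1), the probability of every cylinder is linear in $x$. Finite signed measures that agree on cylinders are equal. Hence, for every measurable set of paths, its $\mathbb P_x$-probability extends from $\mathcal X$ to a linear functional on $V$. This functional takes values in $[0,1]$ on $\mathcal K$.

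Let $\kappa_{z,i}$ be the probability that the controller, started in $z$ and given the observations of $q_i$, chooses the actions of $q_i$. It is positive by hypothesis. Define a vector $\phi(\omega)$ by

$$\phi_{z,i}(\omega)=\kappa_{z,i}^{-1}\,\mathbf 1\{z_0=z\text{ and the action-observation sequence begins with }q_i\}.$$

Its mean under $\mathbb P_x$ is $x$. By (M), the averages of $\phi$ over the shifts of $\omega$ have the same almost sure limit as $\bar X_T$. Thus $Y$ agrees almost surely with a shift-invariant function $Y^*$ of the path.

For a Borel set $U$, let $\ell_U$ be the linear functional extending $x\mapsto\mathbb P_x(Y^*\in U)$. By the Markov property,

$$\ell_U(X_t)=\Pr(Y\in U|\mathcal F_t).$$

This is a martingale, and every point of $\mathcal X$ occurs with positive probability. It follows that $\ell_UE_\theta=\ell_U$, and so $\ell_U\Pi_\theta=\ell_U$. Lévy's zero-one law gives

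$$\mathbf 1\{Y\in U\}=\lim_t\ell_U(\Pi_\theta X_t)=\ell_U(Y)\quad\text{almost surely}.$$

The linear functions of $Y$ span a space of dimension at most $\nu$. Indicators of disjoint events of positive probability are linearly independent. Hence the law of $Y$ consists of finitely many atoms $y_1,\dots,y_m$, with $m\le\nu$. The functionals $\ell_l=\ell_{\{y_l\}}$ satisfy

$$\ell_l(y_j)=\mathbf 1\{l=j\},\qquad \ell_l\ge0\ \text{ and }\ \sum_l\ell_l=1\ \text{ on }\mathcal K. \tag{13}$$

In particular, the $y_l$ are linearly independent. They lie in $\Pi_\theta\mathcal K$, and by (11) their convex hull contains $\Pi_\theta\mathcal X$. So $\Pi_\theta\mathcal K$ is the simplex with vertices $y_l$, and $m=\nu$.

Now keep $y_l$ and $\ell_l$ fixed at their values for one policy $\theta_0\in\Theta_S$, and let $\theta$ vary over the face. By Theorem 3, $\Pi_\theta$ is a convex combination of the maps $B_i$ with $j_i=0$, and all the weights are strictly positive.

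For $l\ne j$, we have $\ell_l(\Pi_{\theta_0}y_j)=\ell_l(y_j)=0$. By (13), this forces $\ell_l(B_iy_j)=0$ for each of these $B_i$. Using (13) again,

$$\ell_l(\Pi_\theta y_j)=\mathbf 1\{l=j\}\qquad\text{for all }\theta\in\Theta_S .$$

The $\nu$ vectors $\Pi_\theta y_j$ are therefore a basis of $\ker(I-E_\theta)$. Every $x\in\Pi_\theta\mathcal K$ equals the convex combination $\sum_l\ell_l(x)\,\Pi_\theta y_l$. So these vectors are the vertices of $\Pi_\theta\mathcal K$, which are the values of $Y$ under $\theta$.

By (11) with $t=0$ and by (12), the law of $G$ is as stated, with

$$w_l(\theta)=\ell_l(\Pi_\theta x_0),\qquad G_l(\theta)=r_\theta(\Pi_\theta y_l).$$

Both are monomial averages, by the substitution used in (10). ∎

### E. Proofs of Corollaries 5 and 6

**Corollary 5.** We have $V=\bigoplus_z\mathbf e_z\otimes V_z$, where $\dim V_z=n_z$. In a basis adapted to this decomposition, put $A=(1+s)I-E_\theta$. By (9) and the Schur complement formula, $J_\gamma=\tilde P/\tilde Q$ for $s>0$, where

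$$\tilde P=-s\det\begin{pmatrix}A&x_0\\ r_\theta&0\end{pmatrix},\qquad \tilde Q=\det A .$$

The parameters attached to $z$ occur only in the $n_z$ columns belonging to $V_z$. Each entry of those columns has degree at most 1 in $\pi(\cdot|z)$ and at most 1 in $\tau(\cdot|z,\cdot,\cdot)$. This gives the degree bounds. Also $\tilde Q=\prod_\lambda(1+s-\lambda)>0$, since the eigenvalues $\lambda$ of $E_\theta$ lie in the closed unit disc and the nonreal ones come in conjugate pairs.

For $\gamma=1$, let $P$ and $Q$ be the coefficients of $s^\nu$ in $\tilde P$ and $\tilde Q$. By Theorem 3, the semisimple eigenvalue 1 has multiplicity $\nu$ throughout the face. Hence $\tilde Q=s^\nu(Q+O(s))$, with $Q=\prod_{\lambda\ne1}(1-\lambda)>0$. Since $\tilde P/\tilde Q\to J_1$ as $s\to0$, we obtain $J_1=P/Q$. ∎

**Corollary 6.** Passing from $\theta$ to $\theta'$ multiplies every monomial in (4) by a factor in $[e^{-D\delta},e^{D\delta}]$. This proves the first inequality.

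Let $\psi\in\mathbb R^S$ be the vector of logits. All monomials have the same degree in each row, so the softmax normalizations cancel in (4). Thus $J_\gamma$ is the mean of $g_i$ when the index $i$ is drawn with probability proportional to $c_is^{j_i}e^{\langle\alpha_i,\psi\rangle}$.

For a direction $v$, put $\xi_i=\langle\alpha_i,v\rangle$, so that $|\xi_i|\le D\|v\|_\infty$. The first two derivatives of $J_\gamma$ in this direction are

$$\operatorname{Cov}(g,\xi)\qquad\text{and}\qquad\mathbb E\big[(g-\mathbb Eg)(\xi-\mathbb E\xi)^2\big].$$

Since $g_i\in[0,1]$, their absolute values are at most $D\|v\|_\infty/2$ and $D^2\|v\|_\infty^2$. Integrating the first bound from $\log\theta$ to $\log\theta'$ completes part 1. The second bound gives part 2. ∎

### F. Proof of Theorem 7

Condition 1 implies condition 3 by Theorem 4. The proof of Theorem 4(1) uses only boundedness of the states, the identities (1), and linearity of the expected next reward in the state. The belief states of a finite POMDP have these properties, so condition 2 also implies condition 3.

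Assume condition 3, and fix a monomial average representing $f$ on each face. Multiplying terms by powers of a row sum, we may assume that all monomials on all faces have the same total degree $\ell\ge1$. In each formula, collect equal monomials and scale the coefficients so that $c_i\le1$. To each term assign a word of length $\ell$ over $\mathcal O\times\mathcal A$ whose letter counts are $\alpha_i$. Different terms of one formula receive different words.

Choose distinct observations $o^+$ and $o^-$. We construct a POMDP whose hidden state has four components:

- a register holding one of the finitely many values $g_i$, initially arbitrary;
- the last observation, with a flag saying whether it was a *probe*;
- a set $\hat S\subseteq\mathcal O\times\mathcal A$, initially empty;
- a buffer of fewer than $\ell$ symbols, initially empty.

Let $\Gamma_t$ be the register after step $t$. On receiving $a_t$, the POMDP acts as follows.

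1. If $t\ge2$, it appends a symbol to the buffer. The symbol is $(o_{t-1},a_t)$ if $o_{t-1}$ was a probe, and a blank otherwise. A nonblank symbol is also added to $\hat S$.
2. If the buffer now has length $\ell$, it checks whether $\hat S$ is the support of a face and the buffer is the word of a term $i$ in that face's formula. If so, it sets the register to $g_i$ with probability $c_i$. In either case it empties the buffer.
3. With probability $1/2$ it emits a uniformly random observation and flags it as a probe. Otherwise it emits $o^+$ with probability $\Gamma_{t-1}$ and $o^-$ with probability $1-\Gamma_{t-1}$.

The reward is $\Gamma_t$.

Fix a reactive policy $\theta$ with support $S$, and put $\eta=1/(2|\mathcal O|)$. The symbols are independent and identically distributed, and $(o,a)$ has probability $\eta\,\pi(a|o)$. Almost surely, $\hat S=S$ from some time on. After that time, each block independently overwrites the register with probability

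$$\eta^\ell\sum_ic_i\theta^{\alpha_i}>0 .$$

Given an overwrite, term $i$ is selected with probability proportional to $c_i\theta^{\alpha_i}$. The register at the ends of blocks is thus a finite Markov chain whose unique stationary distribution has mean $f(\theta)$. The average reward is therefore $f(\theta)$, almost surely and in expectation. This proves condition 2.

To obtain condition 1, take a linear PSR for the action-observation process of this POMDP. Fix any action $a$, and replace the reward by

$$R_t=2\Pr(o^+|h_t,a)-\frac1{|\mathcal O|}.$$

This is a linear function of $\mathbf p(h_t)$, because $\mathbf m_*^\top\mathbf p(h_t)=1$. So the resulting process is a linear PRP. By step 3, $R_t=\mathbb E[\Gamma_t|h_t]\in[0,1]$. The expected reward at every step is unchanged, and hence $J_1=f$. ∎
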